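\documentclass[prl,twocolumn]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\sgn}{\mathrm{sgn}\,}
\newcommand{\IP}{\mathrm{IP}}
\newcommand{\LPN}{\mathrm{LPN}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}

\begin{document}

\title{A Dichotomy for Agnostic Learning of Affine-Invariant Classes from Noisy Quantum Data, Assuming LPN}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Quantum Fourier sampling gives a learning advantage that tolerates noise on every qubit. It has been unclear whether more elaborate quantum algorithms offer further advantages of this kind. Here we answer this question for agnostic learning of affine-invariant classes of Boolean functions under the uniform distribution, assuming that learning parity with noise (LPN) is hard for quantum circuits. The learner has an ideal quantum computer and noiseless classical random examples, while its quantum examples and quantum queries suffer constant depolarizing noise on each qubit. For classes closed under all affine substitutions in any number of variables, we prove a dichotomy. If the class omits even one quadratic polynomial, noisy Fourier sampling learns it to any fixed accuracy in polynomial time. Otherwise, no efficient learner beats random guessing by a constant, even when the target is very close to the class. For affine-invariant classes that depend on the number of variables, we prove under subexponential LPN that quasipolynomial-time learning is possible exactly when the approximate spectral norm is quasipolynomial, and that Fourier sampling then suffices. For targets promised to be close to the class, the first dichotomy also decides whether a classical client can verifiably delegate the task to a noisy quantum server.
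\end{abstract}

\maketitle

A quantum example presents the values of a Boolean function in superposition \cite{BJ}. Quantum Fourier sampling (QFS) \cite{BV} turns such examples into samples from the Fourier spectrum, and thereby solves agnostic parity learning, a task believed to be intractable from classical examples. Noiseless quantum examples can do more than this. Entangled measurements on several copies recover a quadratic polynomial from a corrupted version of it \cite{CGYZ}, although the spectrum of such a polynomial can be completely flat.

Which of these advantages survive noise on every qubit? The known answers concern individual tasks. Parities remain learnable under depolarizing noise \cite{CSS}, and oracle distillation preserves a large family of query advantages \cite{SC}. In contrast, local noise makes exact learning of quadratic phase states \cite{ABDY} and purity testing \cite{CGK} exponentially costly. Noisy period finding \cite{MSS} and noisy stabilizer decoding \cite{PQS} are tied to learning parity with noise (LPN).

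The question also matters for delegated learning \cite{GRSY}, where a classical client checks the work of an untrusted quantum server \cite{Caro}. Ma, Su, and Deng \cite{MSD} combined noisy QFS with noiseless classical examples. They solved agnostic parity learning to accuracy $\eps$ at flip rates up to $\eps^2/10$, and made the result verifiable for Fourier-sparse targets. Their method uses only the large Fourier coefficients of the target, and one may ask whether a better server could use more. Counting copies cannot decide this, because polynomially many classical examples already determine a good hypothesis for any class of polynomial-size circuits.

In this paper, we show that Fourier sampling already reaches the limit for affine-invariant classes under the uniform distribution, assuming LPN. We prove that: (i) a class closed under all affine substitutions is agnostically learnable from noisy quantum data in polynomial time, for each fixed accuracy, if and only if it omits some quadratic polynomial; (ii) under subexponential LPN, an affine-invariant class that depends on the input length is learnable in quasipolynomial time if and only if it is approximately Fourier sparse; (iii) the condition in (i) also characterizes classical verification when the target is promised to be close to the class. The lower bounds allow ideal quantum processing and adaptive noisy queries. The upper bounds use only the QFS circuit.

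\textit{Notations and framework.}---
Let $\X_n=\mathbb{F}_2^n$, with the uniform distribution. Boolean functions take the values $\pm1$, and a quadratic polynomial means $(-1)^{q}$ with $q$ of degree at most two over $\mathbb{F}_2$. We write $\ip{g}{h}=\E[gh]$, $\chi_s(x)=(-1)^{s\cdot x}$ and $\hat g(s)=\ip{g}{\chi_s}$. The loss of $h$ on a target $F$ is $L_F(h)=(1-\ip{F}{h})/2$, and $\opt=\min_{c\in\C}L_F(c)$. A learner \emph{agnostically learns} $\C$ to accuracy $\eps$ if, for every Boolean $F$, it outputs with probability at least $2/3$ a Boolean circuit $h$ with $L_F(h)\le\opt+\eps$. The hypothesis need not belong to $\C$.

A class on $\X_n$ is \emph{affine invariant} \cite{KS} if $c\in\C$ implies $c\circ R\in\C$ for every affine map $R:\X_n\to\X_n$, invertible or not. Examples are the parity decision trees of size $n^2$, the unions of $n$ affine subspaces, and the majorities of $n$ affine functions. A nonempty class of functions in all dimensions is \emph{hereditary} if it is closed under affine maps between any two dimensions. Examples are the polynomials of degree at most $d$ and the functions with at most $k$ nonzero Fourier coefficients, for fixed $d$ and $k$. We measure approximate sparsity by the \emph{approximate spectral norm}
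\begin{equation}
W_\alpha(\C)=\max_{c\in\C}\ \min\Big\{\sum_s|\hat\phi(s)| : \E|c-\phi|\le\alpha\Big\},
\end{equation}
where $\phi$ ranges over real functions.

For $F=(-1)^f$, let $O_F\ket{x,y}=\ket{x,y\oplus f(x)}$. The quantum example is $O_F\ket{+^n,0}$. Fix a noise strength $\eta\in(0,1)$ and let $\Lambda(\rho)=(1-\eta)\rho+\eta I/2$. A \emph{noisy learner of size $T$} is a quantum circuit with $T$ operations. Its own gates and measurements are ideal, and it may request:
\begin{itemize}
\item a noiseless random example $(x,F(x))$;
\item a quantum example with $\Lambda$ applied to every qubit;
\item a query $\Lambda^{\otimes(n+1)}\circ O_F\circ\Lambda^{\otimes(n+1)}$ on any state.
\end{itemize}
A \emph{noisy QFS sample} is the outcome of measuring the first $n$ qubits of a noisy quantum example in the Hadamard basis.

An $\LPN_{\lambda,\mu}$ sample is $(a,a\cdot u+e)$. Here $u\in\X_\lambda$ is a uniform secret shared by all samples, $a$ is uniform, and $e=1$ with probability $\mu$. The problem is \emph{$S$-hard} if no quantum circuit of size $S$ distinguishes such samples from uniform ones with advantage above $1/S$. Circuits may be nonuniform. The \emph{LPN assumption} is that, for every constant $\mu\in(0,1/4]$, this holds for every polynomial $S(\lambda)$ and all large $\lambda$. \emph{Subexponential LPN} asks for $S=2^{\lambda^\kappa}$ with some $\kappa=\kappa(\mu)\in(0,1)$. The best known algorithms take time $2^{O(\lambda/\log\lambda)}$ \cite{BKW}.

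\textit{Agnostic learning by noisy QFS.}---
We first record what Fourier sampling achieves. This result is assembled from known ideas: enumeration of heavy strings under noise \cite{BIMP,MSD}, and learning from large Fourier coefficients \cite{GKK,KST,Feldman,FeldmanBoost}.

\begin{theorem}\label{T1}
Let $\C$ be any class on $\X_n$, $n\ge2$, let $\eps,\delta\in(0,1)$, and let $W\ge\max\{1,W_{\eps/2}(\C)\}$ be given. A classical algorithm using $(2W/\eps)^{O(1)}\log(n/\delta)$ noisy QFS samples and random examples outputs $h$ with $L_F(h)\le\opt+\eps$, with probability at least $1-\delta$. It runs in time $n^{O(\log(2W/\eps))}\log(2/\delta)$. The implied constants depend only on $\eta$.
\end{theorem}

\begin{proof}[Proof idea]
We keep the strings all of whose short subpatterns occur often among the samples. There are few of them, and they include every large Fourier coefficient. A boosting loop then builds a bounded function with nearly the same coefficients as $F$, whose sign is the hypothesis. See Supplementary Materials Sec.~II.
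\end{proof}

\textit{Flat spectra are hidden by noise.}---
Call a Boolean function $\gamma$ on $\X_\lambda$ \emph{$K$-flat} if $\sum_u\hat\gamma(u)^4\le K2^{-\lambda}$. All our lower bounds rest on the following statement.

\begin{theorem}\label{T2}
There is an absolute constant $C$ with the following property. Let $1\le\lambda\le\eta^2n/16$ and $\mu=\eta/4$, and suppose that $\LPN_{\lambda,\mu}$ is $S$-hard with $S\le2^\lambda$. Let $\gamma$ be $K$-flat on $\X_\lambda$, and set
\begin{equation}\label{target}
F(x)=\gamma(Ax)\,\xi(x),
\end{equation}
where $A$ is a uniform $\lambda\times n$ binary matrix and the signs $\xi(x)$ are independently $-1$ with probability $\mu$. If $\eps\in(0,1)$ and $(nTK/\eps)^C\le S$, then a noisy learner of size $T$ outputs $h$ with $\ip{F}{h}\ge\eps$ with probability at most $1/3$.
\end{theorem}

\begin{proof}[Proof idea]
Phase errors confine each query to a random subcube, and bit errors keep later queries away from it. Each query therefore sees essentially fresh signs $\xi$. Bit errors also shift the argument of $\gamma$ uniformly, which destroys all coherence between its frequencies. A query can then be simulated from one classical string $A^{\top}u+e$, where $u$ is a Fourier sample of $\gamma$.

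This string is an LPN instance whose secret has almost full collision entropy. The squaring argument of Dodis and Yu \cite{DY} shows that it looks uniform even when $A$ is known. Once the quantum data are removed, a second use of LPN erases the rows of $A$ from the classical labels one at a time. See Supplementary Materials Sec.~III.
\end{proof}

The function $\gamma$ need not be efficiently computable, since the reductions use only a short hard-wired list of its values and Fourier samples.

\textit{A lower bound for every affine-invariant class.}---
We now prove a converse to Theorem~\ref{T1}.

\begin{theorem}\label{T3}
Let $\C$ be an affine-invariant class on $\X_n$, and let $\lambda$ be a positive integer with $\lambda\le\frac{\eta^2}{8}\log_2W_{16\eps}(\C)$. Suppose that $\LPN_{\lambda,\eta/4}$ is $S$-hard with $S\le2^\lambda$. Then the size $T$ of any noisy learner that agnostically learns $\C$ to accuracy $\eps$ satisfies $(nT/\eps)^{2C}>S$.
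\end{theorem}

\begin{proof}[Proof idea]
By duality, some $c\in\C$ correlates with a bounded function that has no large Fourier coefficient. Its spectrum may still have entropy far below $n$, which is too little for the squaring argument. We therefore restrict it along a random affine map from $\X_\lambda$. This folds the spectrum into a space that it nearly fills, and Theorem~\ref{T2} applies. See Supplementary Materials Sec.~IV.
\end{proof}

\begin{corollary}\label{C1}
Assume subexponential LPN, fix $\eta\in(0,1)$, and let $\C_n$ be affine invariant on $\X_n$ for each $n$. The following are equivalent, where each bound is required for all $n\ge2$ and $\eps\in(0,1)$:
\begin{enumerate}
\item Noisy learners of size $2^{\mathrm{polylog}(n/\eps)}$ agnostically learn $\C_n$ to accuracy $\eps$.
\item $W_\eps(\C_n)\le2^{\mathrm{polylog}(n/\eps)}$.
\item A classical algorithm agnostically learns $\C_n$ to accuracy $\eps$ in time $2^{\mathrm{polylog}(n/\eps)}$ from noisy QFS samples and random examples.
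\end{enumerate}
\end{corollary}

The closest earlier characterization that we know is due to Dachman-Soled \textit{et al.} \cite{DFTWW}, who related classical agnostic learning by statistical queries to $L^1$ approximation by low-degree polynomials. Our use of duality follows theirs. Theorem~\ref{T3} is conditional on LPN, but it covers arbitrary quantum circuits.

\textit{Quadratic polynomials are the only obstruction.}---
For hereditary classes the criterion becomes combinatorial, and the ordinary LPN assumption is enough.

\begin{theorem}\label{T4}
Let $\C$ be a hereditary class, and fix constants $\eta\in(0,1)$ and $\eps\in(0,1/2)$.
\begin{enumerate}
\item[(a)] If $\C$ omits some quadratic polynomial, then a polynomial-time classical algorithm agnostically learns $\C$ to accuracy $\eps$ from $O(\log n)$ noisy QFS samples and random examples.
\item[(b)] If $\C$ contains all quadratic polynomials, then under the LPN assumption no polynomial-size noisy learner achieves loss at most $1/2-\eps$ with probability $2/3$ on every target with $\opt\le\eps$.
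\end{enumerate}
The constants and the exponent in (a) depend on $\C$, $\eta$ and $\eps$.
\end{theorem}

\begin{proof}[Proof idea]
Part (b) is Theorem~\ref{T2} for the inner product function. For (a), we prove that a function with no affine restriction equal to a given inner product function, or its negation, is close to a function of boundedly many parities. Higher-order Fourier analysis \cite{TZ,BFHLT} describes the function through a bounded list of polynomials. We show that any substantial dependence on their nonlinear parts produces a copy of the inner product. See Supplementary Materials Sec.~V.
\end{proof}

Alon, Fox, and Zhao \cite{AFZ} obtained such an approximation by parities, with much better bounds, under the stronger hypothesis that the translates of the function have bounded VC dimension.

Part (a) is a quantum advantage whenever $\C$ contains a nonconstant function. Indeed, if $c(x_0)=1$ and $c(x_1)=-1$, then $c(x_0+(s\cdot x)(x_0+x_1))=\chi_s(x)$. Thus $\C$ contains every parity. Learning it to accuracy $\eps\le1/4$ from random examples alone would break LPN, even if $\opt$ is promised to be at most a small positive constant.

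\textit{Classical verification with a noisy prover.}---
Consider a polynomial-time classical verifier $V$ with random examples, which exchanges classical messages with a polynomial-size noisy learner $P$. Call $h$ correct if $L_F(h)\le\opt+\eps$. We say that $(V,P)$ \emph{verifies $\C$ near the class} if it has two properties:
\begin{itemize}
\item \textbf{Completeness:} If $\opt\le\eps/4$, then $V$ interacting with $P$ accepts a correct hypothesis with probability at least $1-\delta$.
\item \textbf{Soundness:} For every target and every prover, however powerful, $V$ accepts an incorrect hypothesis with probability at most $\delta$.
\end{itemize}

\begin{theorem}\label{T5}
Assume LPN, and fix $\eta\in(0,1)$, $\eps\in(0,1/25]$ and $\delta\in(0,1/3]$. A hereditary class can be verified near the class if and only if it omits some quadratic polynomial. In that case the prover only sends noisy QFS samples. With noiseless quantum examples, the class of quadratic polynomials can also be verified near the class.
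\end{theorem}

\begin{proof}[Proof idea]
The verifier runs the algorithm of Theorem~\ref{T4}(a) on the prover's samples and tests the result on fresh examples. Conversely, an honest pair $(V,P)$ is itself a noisy learner. The last claim uses agnostic stabilizer tomography \cite{CGYZ}. See Supplementary Materials Sec.~VI.
\end{proof}

Under LPN, quadratic polynomials thus carry a classically verifiable advantage that is lost at every constant noise strength, even if the server's own computer is perfect.

\textit{Discussion.}---
Under the stated forms of LPN, quantum memory, entangled measurements and adaptive queries do not enlarge the family of affine-invariant classes that are agnostically learnable from noisy quantum data. This holds for polynomial time on hereditary classes at fixed accuracy, and for quasipolynomial time in general. In this setting, the reliance of Ref.~\cite{MSD} on large Fourier coefficients is unavoidable.

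Several questions remain. For general affine-invariant classes, we do not obtain a characterization of polynomial time. Theorem~\ref{T3} uses closure under noninvertible maps, and we do not know whether invertible maps suffice. The constants in Theorem~\ref{T4}(a) come from a regularity lemma and are far from practical. Finally, the lower bounds do not cover noiseless membership queries, or data that are encoded against noise before they leave their source.

\clearpage
\onecolumngrid
\setcounter{secnumdepth}{1}
\begin{center}\textbf{\large Supplementary Materials}\end{center}

Section I states the results that we take from the literature. Sections II--VI give complete proofs of the theorems.

\section{Lemmas}

\begin{lemma}[Ref.~\cite{KM}, in the form stated in Ref.~\cite{Feldman}]\label{LKM}
Given query access to $g:\X_n\to[-1,1]$, one can compute in time $\mathrm{poly}(n,1/\tau)\log(2/\delta)$ a sparse vector $\tilde g$ such that $\|\tilde g-\hat g\|_\infty\le\tau$ with probability at least $1-\delta$.
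\end{lemma}

\begin{lemma}[Ref.~\cite{CGYZ}]\label{Lstab}
Fix constants $0<\alpha\le\tau\le1$ and $\delta>0$. Suppose that an $n$-qubit state has fidelity at least $\tau$ with some stabilizer state. From copies of it one can find, in time $\mathrm{poly}(n)$ and with probability at least $1-\delta$, a stabilizer state whose fidelity is within $\alpha$ of the largest possible.
\end{lemma}

The next lemma concerns nonclassical polynomials \cite{TZ}. A map $\X_n\to\mathbb{R}/\mathbb{Z}$ is a polynomial of degree at most $d$ if every $(d+1)$-fold additive derivative of it vanishes. Equivalently, it is a constant plus an integer combination of the monomials
\begin{equation}\label{mono}
2^{-j}\prod_{i\in I}x_i,\qquad j\ge1,\quad I\ne\emptyset,\quad |I|+j-1\le d,
\end{equation}
with each $x_i$ read as the integer $0$ or $1$. Write $\mathbb{U}_j=2^{-j}\mathbb{Z}/\mathbb{Z}$.

We use three standard properties of the Gowers norms. First, $\|g\|_{U^d}\le\|g\|_{U^{d+1}}$. Second, $\|g\|_{U^{d+1}}$ is unchanged when $g$ is multiplied by $e^{2\pi iP}$ with $\deg P\le d$. Third, for a uniform affine map $R:\X_d\to\X_n$ and functions $|g_y|\le1$,
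\begin{equation}\label{GCS}
\Big|\E_R\prod_{y\in\X_d}g_y(R(y))\Big|\le\min_y\|g_y\|_{U^d}.
\end{equation}

\begin{lemma}[Decomposition and equidistribution theorems of Ref.~\cite{BFHLT}]\label{Lreg}
Let $d\ge1$, $\zeta>0$, and let $\omega:\mathbb{N}\to(0,1)$ be nonincreasing. There is an $M$ such that the following holds for every $n>M$ and $f:\X_n\to\{0,1\}$. There are $r\le M$ polynomials $P_i:\X_n\to\mathbb{U}_{j_i}$ of degrees $d_i$, with $1\le j_i\le d_i\le d$, such that $P=(P_1,\dots,P_r)$, a map into $G=\prod_i\mathbb{U}_{j_i}$, satisfies:
\begin{enumerate}
\item[(i)] $f=f_1+f_2+f_3$, where $f_1=\E[f\mid P]$, $\|f_2\|_{U^{d+1}}\le\omega(r)$, $\E f_3^2\le\zeta^2$, and $0\le f_1+f_3\le1$.
\item[(ii)] For $0\le\ell\le2d$, let $\G_\ell$ be the group of maps $\X_\ell\to G$ whose $i$th component has degree at most $d_i$ for every $i$. For a uniform affine map $R:\X_\ell\to\X_n$, the law of $P\circ R$ is within total variation distance $\omega(r)$ of the uniform law on $\G_\ell$.
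\end{enumerate}
\end{lemma}

Here (i) is the decomposition with respect to a polynomial factor of high rank. Statement (ii) is the equidistribution of such a factor over affine forms, applied to the forms $x_0+\sum_iy_ix_i$ with $y\in\X_\ell$. For these forms, the consistent values of Ref.~\cite{BFHLT} are the elements of $\G_\ell$.

\section{Proof of Theorem 1}

Set $\tau=\eps/(8W)$, $\beta=\eta/2$ and $d=\lceil\log(4/\tau^2)/\log(2-2\beta)\rceil$.

\textit{Finding the large coefficients.}
A noisy QFS sample is drawn from $\frac12\delta_0+\frac12\hat F^2$, after which each bit is flipped independently with probability $\beta$. Call $s\in\{0,1\}^j$ \emph{frequent} if, for every $I\subseteq[j]$ with $|I|\le d$, more than a $2^{-d}$ fraction of the samples agree with $s$ on $I$.

The $2^d$ patterns on a set of $d$ coordinates cannot all have frequency above $2^{-d}$. So the frequent strings of a given length shatter no $d$ coordinates, and by the Sauer--Shelah lemma there are at most $(n+1)^d$ of them. Prefixes of frequent strings are frequent. Extending one bit at a time therefore lists all frequent strings of length $n$ in time $n^{O(d)}$ per sample, whatever the samples are.

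If $|\hat F(s)|\ge\tau$ and $|I|\le d$, a sample agrees with $s$ on $I$ with probability at least $\frac12\tau^2(1-\beta)^d\ge2\cdot2^{-d}$. There are at most $\tau^{-2}(n+1)^d$ such pairs $(s,I)$. By the Chernoff bound, $O(2^d[d\log n+\log(1/\tau\delta)])$ samples make all these $s$ frequent with probability $1-\delta/3$. Estimate $\hat F$ on the list to within $\tau$ from random examples, and use the estimate zero elsewhere. With probability $1-2\delta/3$, the result $\tilde F$ satisfies $\|\tilde F-\hat F\|_\infty\le\tau$.

\textit{Building the hypothesis.}
Maintain an explicit function $g:\X_n\to[-1,1]$, starting from $g=0$, and let $\sgn0=1$. In each round, compute $\tilde g$ to accuracy $\tau$ by Lemma~\ref{LKM}, and estimate $\ip{g-F}{\sgn g}$ to within $\tau$ from fresh examples.
\begin{itemize}
\item If $|\tilde F(s)-\tilde g(s)|\ge3\tau$ for some $s$, let $t=\sgn(\tilde F(s)-\tilde g(s))\chi_s$.
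\item Otherwise, if the estimate of $\ip{g-F}{\sgn g}$ is at least $2\tau$, let $t=-\sgn g$.
\item Otherwise, output $h=\sgn g$.
\end{itemize}
In the first two cases $\ip{F-g}{t}\ge\tau$. We replace $g$ by $g+\tau t$ clipped to $[-1,1]$, which lowers $\E(F-g)^2$ by at least $\tau^2$. Hence there are at most $\tau^{-2}$ updates, and we stop with an arbitrary output if this number is exceeded. We give all the estimates in this loop a total failure probability of $\delta/3$.

At termination, $\|\hat F-\hat g\|_\infty\le5\tau$ and $\ip{F}{h}\ge\E|g|-3\tau$. For $c\in\C$, choose $\phi$ with $\E|c-\phi|\le\eps/2$ and $\sum_s|\hat\phi(s)|\le W$. Then
\[
\ip{F-g}{c}=\ip{F-g}{\phi}+\ip{F-g}{c-\phi}\le5\tau W+\eps.
\]
Since $\E|g|\ge\ip{g}{c}$, we get $\ip{F}{h}\ge\ip{F}{c}-8\tau W-\eps=\ip{F}{c}-2\eps$. This is $L_F(h)\le L_F(c)+\eps$. The resource bounds follow from $d=O(\log(2W/\eps))$. \qed

\section{Proof of Theorem 2}

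Put $p=\eta/2$, so that $\mu=p/2$. The hypothesis on $\lambda$ gives $n\ge16\lambda$ and
\begin{equation}\label{small}
(1-p^2/2)^n\le e^{-2\lambda}.
\end{equation}
Parseval's identity forces $K\ge1$. The mean $m=\hat\gamma(0)$ satisfies $m^4\le K/S$, so $|m|\le\eps/4$ once $C\ge4$.

Append a test to the learner. It draws $\lceil160/\eps^2\rceil$ further random examples, and accepts if the average of $h(x)$ times the label is at least $\eps/2$. By Chebyshev's inequality, this average differs from its mean by less than $\eps/4$ with probability at least $9/10$. It therefore suffices to show that the test accepts with probability at most $1/5$, since $(1/5)/(9/10)<1/3$. The extended circuit has size $T'=\mathrm{poly}(n,T,1/\eps)$. The reductions below have size $\mathrm{poly}(n,T')$, which is at most $S$ when $C$ is large.

\textit{Step 0: A single quantum oracle.}
For a Pauli operator $\sigma$, let $\Delta^\sigma$ act independently on each of the $n$ address qubits by measuring $\sigma$ with probability $p$ and forgetting the outcome. Equivalently, it applies $\sigma$ with probability $\mu$. These channels commute, and $\Delta^X\Delta^Y\Delta^Z$ is depolarizing noise of strength $1-(1-p)^2\le\eta$. Thus $\Lambda^{\otimes n}=\Lambda'\Delta^X\Delta^Z$ for a known product Pauli channel $\Lambda'$. Define
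\[
\mathcal{Q}_F=\Delta^X\circ O_F\circ\Delta^Z\circ\Delta^X.
\]
A noisy query is $\mathcal{Q}_F$ with known noise added before and after. A noisy example is $\mathcal{Q}_F$ applied to $\ket{+^n,0}$ and followed by known noise, because $\Delta^X$ fixes $\ket{+^n}$ and $\Delta^Z$ commutes with $O_F$. We may thus assume that the circuit calls only $\mathcal{Q}_F$ and the random example oracle.

\textit{Step 1: Fresh signs in every call.}
For the analysis, record the measurements made by $\Delta^Z$. In call $i$ they fix the address on a set $I_i\subseteq[n]$, which confines it to a subcube $B_i$. The call then depends on $\xi$ only through its values on $B_i$. For a random example, let $I_i=[n]$ and let $B_i$ consist of the sampled point.

Let $\xi_1,\xi_2,\dots$ be independent copies of $\xi$. By deferred sampling, the experiment is unchanged if call $i$ uses at $x\in B_i$ the sign $\xi_j(x)$, where $j$ is the first index with $x\in B_j$. We compare this with the experiment in which call $i$ uses $\xi_i$ throughout. The two oracles in call $i$ differ only at addresses in $\bigcup_{j<i}B_j$.

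Fix any history before call $i$. After the first $\Delta^X$, the address lies in $B_j$ with probability at most $(1-\mu)^{|I_j|}$, because each bit has been flipped independently. The same bound holds for the uniform address of a random example. Moreover, $\E(1-\mu)^{|I_j|}\le(1-p\mu)^n\le e^{-2\lambda}$ by Eq.~\eqref{small}. The expected weight $w$ on addresses where the two oracles differ is therefore at most $T'e^{-2\lambda}$. As in Ref.~\cite{BBBV}, and by concavity of the square root, changing this one call moves the state by at most $2\sqrt w$ in trace distance. Changing all the calls alters the acceptance probability by at most $2T'^{3/2}e^{-\lambda}$.

Random examples now have independent label noise. In a query, $O_F=O_{\xi_i}O_{\gamma\circ A}$, and averaging $O_{\xi_i}$ gives a fixed channel $\mathcal{E}$. Recall that $O_F$ fixes $\ket{x,+}$ and multiplies $\ket{x,-}$ by $F(x)$. With $\theta=1-2\mu$, the channel $\mathcal{E}$ is implemented efficiently by the isometry
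\[
\ket{x,+}\mapsto\ket{x,+}\ket{\bot},\qquad
\ket{x,-}\mapsto\ket{x,-}\big(\theta\ket{\bot}+\sqrt{1-\theta^2}\,\ket{x}\big),
\]
after which the last register is discarded. Here $\ket{\bot}$ is orthogonal to every $\ket{x}$. Since the law of $\xi_i$ is translation invariant, $\mathcal{E}$ commutes with $\Delta^X$. Each query has become $\mathcal{E}\circ\mathcal{Q}_{\gamma\circ A}$.

\textit{Step 2: A query is one noisy Fourier sample.}
In a given query, let $J$ be the set of qubits measured by both copies of $\Delta^X$. Each qubit belongs to $J$ independently with probability $p^2$. For $b$ supported on $J$, conjugation by $X^b$ is absorbed by each of these two measurements, and it commutes with $\Delta^Z$. We may therefore replace $\gamma(Ax)$ by $\gamma(Ax+Ab)$, with $b$ uniform on $J$.

The shift $Ab$ is uniform on $\X_\lambda$ unless $A^{\top}u$ vanishes on $J$ for some $u\ne0$. Over $A$ and $J$, this event has probability at most
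\[
2^\lambda\,\E\,2^{-|J|}=2^\lambda(1-p^2/2)^n\le2^{-\lambda}.
\]
At a total cost of $T'2^{-\lambda}$, every query thus uses $\gamma(Ax+v)$ with a fresh uniform $v\in\X_\lambda$.

Let $\Pi_\pm$ project the label qubit onto $\ket{\pm}$. The shifted oracle is
\[
\Pi_++\Pi_-\sum_u\hat\gamma(u)(-1)^{u\cdot v}Z^{A^{\top}u}.
\]
Averaging over $v$ removes the cross terms between different $u$. The resulting channel has the Kraus operators $\Pi_++m\Pi_-$ and $\hat\gamma(u)\Pi_-Z^{A^{\top}u}$ for $u\ne0$.

Define the distribution $\nu(u)=\hat\gamma(u)^2/(1-m^2)$ on $u\neq0$, and let
\[
s=A^{\top}u+e,\qquad u\sim\nu,\qquad e\sim\mathrm{Bernoulli}(\mu)^n.
\]
One fresh string $s$ simulates the averaged oracle together with $\Delta^Z$. Measure the label with the operators $\Pi_++m\Pi_-$ and $\sqrt{1-m^2}\,\Pi_-$. Apply $\Delta^Z$ after the first outcome and $Z^s$ after the second. From now on, the input of the circuit is classical. It consists of $T'$ such strings and $T'$ random examples, all independent given $A$. Since $|m|\le1/4$, flatness gives
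\begin{equation}\label{coll}
\sum_u\nu(u)^2\le2K2^{-\lambda}.
\end{equation}

\textit{Step 3: The Fourier samples look uniform.}
The matrix $A$ has full rank except with probability $2^{\lambda-n}\le2^{-\lambda}$. When it does, a random example can be generated by drawing $y\in\X_\lambda$ uniformly, drawing $x$ uniformly subject to $Ax=y$, and labeling it with $\gamma(y)$ times a fresh noise sign. We generate examples in this way during this step, and reject if $A$ is rank deficient. Switching to this procedure and back costs at most $2\cdot2^{-\lambda}$.

Replace the strings by uniform strings one at a time, and consider one replacement. Condition on the frequencies $u$ of all the other strings, and on the pairs $(y,\gamma(y))$ of all the examples. These are independent of $A$. With them hard-wired, the hybrid experiment is a circuit $D(A,s)$ of size $\mathrm{poly}(n,T')$ with a one-bit output, where $s$ is the string being replaced. For $u\in\X_\lambda$ and a uniform string $s'$, put
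\[
\alpha(u)=\E\,D(A,A^{\top}u+e)-\E\,D(A,s').
\]

We bound the second moment of $\alpha$ by the squaring argument of Ref.~\cite{DY}. Arrange $2n$ challenge samples for $\LPN_{\lambda,\mu}$ as two pairs $(A_1,s_1)$ and $(A_2,s_2)$. Compute $Y_i=D(A_i,s_i)-D(A_i,s_i')$ with fresh uniform $s_i'$, and accept with probability $(1+Y_1Y_2)/2$. Given an LPN secret $u$, the variables $Y_1$ and $Y_2$ are independent with mean $\alpha(u)$. On uniform samples they are independent with mean zero. The advantage is $\frac12\,2^{-\lambda}\sum_u\alpha(u)^2$, and it is at most $1/S$. By Eq.~\eqref{coll} and Cauchy--Schwarz,
\[
\Big|\sum_u\nu(u)\alpha(u)\Big|\le\sqrt{2K2^{-\lambda}}\sqrt{2^{\lambda+1}/S}=2\sqrt{K/S}.
\]
This holds for every value of the conditioned data. Replacing all the strings therefore costs at most $2T'\sqrt{K/S}$. Only the random examples now depend on $A$.

\textit{Step 4: The labels look independent of the inputs.}
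Write $A=[A'\,|\,A'']$ and $x=(x',x'')$, where $A''$ has $2\lambda$ columns. Denote the rows of the two blocks by $a'_l$ and $a''_l$. At a cost of $2^{-\lambda}$ we may assume that $A''$ has full rank, and we fix it.

For $0\le j\le\lambda$, experiment $j$ labels a uniform $x$ with $\gamma(y)$ times a fresh noise sign. Here $y_l$ is a fresh uniform bit for $l\le j$, and $y_l=(Ax)_l$ for $l>j$. Experiment $0$ is the current one.

We compare experiments $j-1$ and $j$ using LPN samples $(x',z)$ with the secret $a'_j\in\X_{n-2\lambda}$. Since $n-2\lambda\ge\lambda$, such samples are obtained from $\LPN_{\lambda,\mu}$ by appending random coordinates and a random secret of our own. The reduction chooses the rows $a'_l$ for $l>j$, and produces each example as follows.
\begin{enumerate}
\item Take uniform bits $y_l$ for $l\ne j$. Let $\gamma_0$ and $\gamma_1$ be the values of $\gamma(y)$ for $y_j=0$ and $y_j=1$.
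\item Take a challenge sample $(x',z)$. Draw $x''$ uniformly subject to $(Ax)_l=y_l$ for all $l>j$.
\item If $\gamma_0=\gamma_1$, label $x$ with this value times a fresh noise sign. Otherwise label it with $\gamma_{z+a''_j\cdot x''}$.
\end{enumerate}
Because $A''$ has full rank, $x$ is uniform and independent of $A'$ and $y_1,\dots,y_{j-1}$. If $z=a'_j\cdot x'+e$, the examples are those of experiment $j-1$. If $z$ is uniform, they are those of experiment $j$. The data in item 1 are independent of the challenge, so by averaging they can be hard-wired without reducing the advantage. Consecutive experiments therefore differ in acceptance probability by at most $1/S$.

In experiment $\lambda$, the labels are independent of everything else, and their mean is at most $|m|\le\eps/4$ in absolute value. The test then accepts with probability at most $1/10$. Adding all the costs, the original acceptance probability is at most
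\[
\frac1{10}+2T'^{3/2}e^{-\lambda}+(T'+3)2^{-\lambda}+2T'\sqrt{K/S}+\frac{\lambda}{S}.
\]
Since $2^\lambda\ge S\ge(nTK/\eps)^C$, this is at most $1/5$ for a large enough absolute constant $C$. \qed

\section{Proofs of Theorem 3 and Corollary 1}

\begin{lemma}\label{Lflat}
Let $c$ be a Boolean function on $\X_n$, let $\alpha>0$, and suppose that $W_\alpha(\{c\})>2^{\lambda/2}$. Then there are an affine map $R:\X_\lambda\to\X_n$ and an $(8/\alpha)$-flat Boolean function $\gamma$ with $\ip{c\circ R}{\gamma}\ge\alpha/2$.
\end{lemma}

\begin{proof}
By the minimax theorem,
\[
\alpha<\min_{\|\hat\phi\|_1\le2^{\lambda/2}}\ \max_{|g|\le1}\ip{c-\phi}{g}
=\max_{|g|\le1}\Big(\ip{c}{g}-2^{\lambda/2}\|\hat g\|_\infty\Big).
\]
A maximizer $g$ has $\ip{c}{g}>\alpha$ and $\|\hat g\|_\infty\le2^{-\lambda/2}$. Hence $\sum_s\hat g(s)^4\le2^{-\lambda}$.

Choose $R(y)=By+b$ uniformly. Given $R$, let the $\gamma(y)$ be independent signs with means $g(R(y))$. Then $\E\ip{c\circ R}{\gamma}=\ip{c}{g}>\alpha$. Also
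\[
\sum_u\hat\gamma(u)^4=\E_{y,v,v'}\,\gamma(y)\gamma(y+v)\gamma(y+v')\gamma(y+v+v').
\]
The vectors $v,v'$ are linearly dependent with probability at most $3\cdot2^{-\lambda}$. Otherwise the four points are distinct and $R(y),Bv,Bv'$ are independent and uniform, so the product has expectation $\sum_s\hat g(s)^4$. Thus $\E\sum_u\hat\gamma(u)^4\le4\cdot2^{-\lambda}$, and some outcome satisfies
\[
\ip{c\circ R}{\gamma}-\frac{\alpha}{8}\,2^\lambda\sum_u\hat\gamma(u)^4\ge\frac\alpha2.
\]
The first term is at most one and the subtracted term is nonnegative, which gives both claims.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T3}]
Suppose that $(nT/\eps)^{2C}\le S$. Every Boolean function on $\X_n$ has spectral norm at most $2^{n/2}$, so $\lambda\le\eta^2n/16$. Also $W_{16\eps}(\C)\ge2^{8\lambda}>2^{\lambda/2}$. Lemma~\ref{Lflat} with $\alpha=16\eps$ gives $c\in\C$, a map $R$, and a $K$-flat $\gamma$ with $K=1/(2\eps)$ and $\ip{c\circ R}{\gamma}\ge8\eps$.

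Draw $F$ as in Eq.~\eqref{target}. By affine invariance, $c'(x)=c(R(Ax))$ belongs to $\C$. When $A$ has full rank, $\ip{F}{c'}$ has mean at least $(1-2\mu)8\eps\ge4\eps$ and variance at most $2^{-n}$ over $\xi$. So $\ip{F}{c'}\ge3\eps$ except with probability $2^{\lambda-n}+2^{-n}/\eps^2$. This is below $1/4$, since $n\ge16\lambda$ and $2^n\ge S\ge(n/\eps)^2$. The learner therefore outputs $h$ with $\ip{F}{h}\ge\eps$ with probability at least $\frac34\cdot\frac23=\frac12$. As $(nTK/\eps)^C\le S$, this contradicts Theorem~\ref{T2}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{C1}]
Statement 2 implies statement 3 by Theorem~\ref{T1}, and statement 3 implies statement 1 by definition. Assume statement 1, and let $\lambda=\lfloor\frac{\eta^2}{8}\log_2\max\{1,W_{16\eps}(\C_n)\}\rfloor$. Either $\lambda$ is bounded by a constant, or Theorem~\ref{T3} applies with $S=2^{\lambda^\kappa}$ and gives $\lambda^\kappa\le2C\log_2(nT/\eps)$. In both cases $\lambda\le\mathrm{polylog}(n/\eps)$. Rescaling $\eps$ gives statement 2.
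\end{proof}

\section{Proof of Theorem 4}

In the next lemma, functions take values in $\{0,1\}$. Let $\IP_k(y)=\sum_{t=1}^ky_{2t-1}y_{2t}\bmod2$. A \emph{restriction} of $f$ is a function $f\circ R$ with $R$ affine.

\begin{lemma}\label{Lstruct}
For every $k\ge1$ and $\eps\in(0,1)$ there is an $M$ with the following property. If neither $\IP_k$ nor $1-\IP_k$ is a restriction of $f:\X_n\to\{0,1\}$, then $f$ agrees with a function of at most $M$ parities on all but an $\eps$ fraction of the inputs.
\end{lemma}

\begin{proof}
Let $d=2k$ and $\rho=\eps/4$, and let $\zeta\in(0,1/2)$ be sufficiently small in terms of $k$ and $\eps$. Apply Lemma~\ref{Lreg} with $\omega(r)=\zeta\,2^{-2rd2^d}$. The claim is trivial for $n\le M$, so assume that $n>M$. Put $N=|\G_d|$. Since $N\le|G|^{2^d}\le2^{rd2^d}$, the number $\omega=\omega(r)$ is at most $\zeta/N^2$.

By (ii) with $\ell=0$, the value $P(x)$ is $\omega$-close to uniform on $G$. In particular, all the \emph{atoms} $P^{-1}(a)$ are nonempty. Call $a\in G$ \emph{clean} if $\E[f_3^2\,1_{P=a}]\le\zeta/|G|$. All but a $\zeta$ fraction of $G$ is clean.

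\textit{Step 1: A counting statement.}
Suppose that $Q\in\G_d$ takes only clean values, and let $\sigma:\X_d\to\{0,1\}$. Suppose also that, for every $y$, the function $f$ equals $\sigma(y)$ on at least a $\rho$ fraction of the atom $P^{-1}(Q(y))$. We claim that $\sigma$ is a restriction of $f$. The argument follows the counting method of Ref.~\cite{BFHLT}.

For a function $g$ with values in $[0,1]$, write $g^{[1]}=g$ and $g^{[0]}=1-g$. For a uniform affine map $R:\X_d\to\X_n$, define
\[
\Phi(g)=\E_R\prod_{y\in\X_d}\big(1_{P=Q(y)}\,g^{[\sigma(y)]}\big)(R(y)).
\]
It suffices to prove $\Phi(f)>0$. By (ii),
\[
\Phi(f_1)\ge\rho^{2^d}(1/N-\omega)\ge\rho^{2^d}/(2N).
\]

The indicator of an atom is an average of phases of polynomials of degree at most $d$. Hence $\|1_{P=a}f_2\|_{U^d}\le\|f_2\|_{U^{d+1}}\le\omega$. Replacing the $2^d$ factors one at a time and using Eq.~\eqref{GCS} gives $|\Phi(f)-\Phi(f_1+f_3)|\le2^d\omega$.

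To remove $f_3$, fix $y$ and let $\pi(x)=\Pr[P\circ R=Q\mid R(y)=x]$. This function is supported on the atom of $Q(y)$. The quantity $\E\pi^2$ is the probability that two independent affine maps sending $y$ to a common uniform point both have the pattern $Q$. After translating $y$ to the origin, these two maps are the restrictions of one uniform affine map on $\X_d\times\X_d$ to its two factors.

The corresponding restriction homomorphism from $\G_{2d}$ to $\{(Q_1,Q_2)\in\G_d^2:Q_1(0)=Q_2(0)\}$ is onto, because $Q_1(z)+Q_2(z')-Q_1(0)$ is a preimage. The target group has $N^2/|G|$ elements. By (ii), $\E\pi^2\le|G|/N^2+\omega\le2|G|/N^2$. Since $Q(y)$ is clean, Cauchy--Schwarz gives $\E[\pi|f_3|]\le\sqrt{2\zeta}/N$. Replacing the factors one at a time once more, we obtain $|\Phi(f_1+f_3)-\Phi(f_1)|\le2^d\sqrt{2\zeta}/N$. Altogether,
\[
N\,\Phi(f)\ge\rho^{2^d}/2-2^d\zeta-2^d\sqrt{2\zeta}>0
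\]
for small $\zeta$. This proves the claim.

\textit{Step 2: The function is nearly constant on atoms.}
Suppose that both values of $f$ had density at least $\rho$ on a clean atom. Step 1 with a constant $Q$ would then make every $\sigma$ a restriction of $f$, including $\IP_k$. So this does not happen. Let $\Gamma(a)$ be a majority value of $f$ on the atom of $a$. Then
\begin{equation}\label{atoms}
\Pr[f(x)\ne\Gamma(P(x))]\le\rho+\zeta+\omega.
\end{equation}

\textit{Step 3: Only parities matter.}
Let $H=\{b\in G:2^{d_i-1}b_i=0\text{ for all }i\}$. For $a\in G$ and $b\in H$, consider
\[
Q(y)=a+b\sum_{t=1}^ky_{2t-1}y_{2t},
\]
where the sum is taken over the integers. If $d_i=1$, the $i$th component of $Q$ is constant. If $d_i\ge2$, it is a constant plus an integer combination of the monomials $2^{-(d_i-1)}y_{2t-1}y_{2t}$, so it has degree at most $d_i$ by Eq.~\eqref{mono}. Thus $Q\in\G_d$.

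Put $D(b)=\Pr_{a\in G}[\Gamma(a)\ne\Gamma(a+b)]$. We claim that every $b\in H$ satisfies
\begin{equation}\label{double}
D(b)\le k\,D(2b)+(k+1)\zeta.
\end{equation}
Otherwise, a union bound gives an $a$ with three properties: $\Gamma(a)\ne\Gamma(a+b)$; $\Gamma(a+tb)=\Gamma(a+(t+2)b)$ for $0\le t\le k-2$; and $a+tb$ is clean for $0\le t\le k$. The values $\Gamma(a+tb)$ then alternate for $0\le t\le k$, so $\sigma=\Gamma\circ Q$ is $\IP_k$ or $1-\IP_k$. By Step 1 it is a restriction of $f$, which is a contradiction.

Since $2^{d-1}b=0$, iterating Eq.~\eqref{double} gives $D(b)\le(k+1)^d\zeta$ for all $b\in H$. Let $\Gamma'$ take the majority value of $\Gamma$ on each coset of $H$. On a coset whose minority fraction is $w\le1/2$, two independent points have different values with probability $2w(1-w)\ge w$. So $\Gamma'$ differs from $\Gamma$ on at most a $(k+1)^d\zeta$ fraction of $G$. With Eq.~\eqref{atoms}, for small $\zeta$,
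\[
\Pr[f(x)\ne\Gamma'(P(x))]\le\rho+\zeta+(k+1)^d\zeta+2\omega\le\eps.
\]
Finally, the coset $P(x)+H$ is determined by the values $2^{d_i-1}P_i(x)$. By Eq.~\eqref{mono}, each of these is a constant plus a sum of terms $x_l/2$, so it depends on a single parity. Hence $\Gamma'\circ P$ is a function of at most $r\le M$ parities.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T4}]
(a) Suppose that $(-1)^q\notin\C$, with $q$ of degree at most two. Every monomial of $q$, and also the constant $1$, is a product of two affine functions. For some $k$, the polynomial $q$ is therefore a restriction of both $\IP_k$ and $1-\IP_k$. Since $\C$ is hereditary, no $f$ with $(-1)^f\in\C$ has either of these as a restriction.

By Lemma~\ref{Lstruct}, every member of $\C$ agrees with a Boolean function of $M$ parities on all but an $\eps/4$ fraction of the inputs, where $M$ does not depend on $n$. Such a function has spectral norm at most $2^{M/2}$. Hence $W_{\eps/2}\le2^{M/2}$ in every dimension, and Theorem~\ref{T1} applies.

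(b) A learner can add noise to its own data, so we may decrease $\eta$ until $\eta\le\eps$. Let $\lambda$ be the largest even integer not exceeding $\eta^2n/16$, and let $\gamma=(-1)^{\IP_{\lambda/2}}$. All Fourier coefficients of $\gamma$ have absolute value $2^{-\lambda/2}$, so $\gamma$ is $1$-flat.

Draw $F$ as in Eq.~\eqref{target}. The function $\gamma\circ A$ is quadratic and has expected loss $\mu\le\eps/4$. By Markov's inequality, $\opt\le\eps$ with probability at least $3/4$. A learner as in (b) would therefore achieve $\ip{F}{h}\ge2\eps$ with probability at least $1/2$. If its size $T$ is polynomial in $n$, then $S=(nT/\eps)^C$ is polynomial in $\lambda$. For large $n$, the LPN assumption and Theorem~\ref{T2} give a contradiction.
\end{proof}

\section{Proof of Theorem 5}

Suppose first that $\C$ omits a quadratic polynomial. The protocol has three steps.
\begin{enumerate}
\item The prover sends the noisy QFS samples needed by Theorem~\ref{T1} for accuracy $\eps/4$ and failure probability $\delta/2$. The bound on $W$ is the constant given by the proof of Theorem~\ref{T4}(a).
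\item The verifier runs that algorithm with its own random examples, and obtains $h$. By Sec.~II, this takes polynomial time whatever samples were sent.
\item Using $O(\eps^{-2}\log(2/\delta))$ fresh examples, the verifier estimates $L_F(h)$ to within $\eps/4$ with probability $1-\delta/2$. It accepts if the estimate is at most $3\eps/4$.
\end{enumerate}

\textit{Completeness.} If $\opt\le\eps/4$ and the prover is honest, then with probability at least $1-\delta$ we have $L_F(h)\le\eps/2$ and the estimate is accurate. The verifier then accepts a correct hypothesis.

\textit{Soundness.} An incorrect hypothesis has $L_F(h)>\eps$. The examples in the last step are independent of $h$, so it is accepted with probability at most $\delta/2$.

\textit{Impossibility.} Suppose that $\C$ contains all quadratic polynomials and that $(V,P)$ is complete. Together, $V$ and $P$ form a polynomial-size noisy learner. Whenever $\opt\le\eps/4$, it achieves loss at most $5\eps/4\le1/2-\eps/4$ with probability at least $2/3$. This contradicts Theorem~\ref{T4}(b) with $\eps/4$ in place of $\eps$.

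\textit{Noiseless examples.} Let $c$ be a quadratic polynomial with $L_F(c)\le\eps/4\le1/100$. Measuring the label of a noiseless quantum example in the Hadamard basis gives the state $\ket{F}=2^{-n/2}\sum_xF(x)\ket{x}$ with probability $1/2$. The corresponding state $\ket{c}$ is a stabilizer state. It has distance at most $0.2$ from $\ket{F}$ in Euclidean norm, and fidelity above $0.96$.

Every other stabilizer state has overlap at most $1/\sqrt2$ with $\ket{c}$, so its fidelity with $\ket{F}$ is at most $(1/\sqrt2+0.2)^2<0.83$. Lemma~\ref{Lstab} with $\alpha=0.1$ therefore returns $\ket{c}$. This determines $c$ up to a sign, which the prover fixes from a few measured examples. Both steps can be made to succeed with total probability at least $1-\delta/2$. The prover sends $c$, and the verifier applies step 3. Completeness and soundness follow as above. \qed

\end{document}
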